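\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GS}{\operatorname{GS}}

\title{Guaranteed Localization of a Common Frame under Occlusions:\\ The Extrinsic Approach Is Order-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask from how many initial poses $n$ agents can be guaranteed to agree on a coordinate frame in $\mb{R}^3$ when they measure only relative poses. The agents operate in rounds and all see and hear one another, except that in each round up to $f$ of them may be hidden from some of the others. A guarantee must hold for every pattern of such occlusions, by a deadline that does not depend on the pattern. For $f=1$ there is a law that succeeds from all initial poses. For $2\le f\le n-1$ there is none, even with labels, discontinuous logic, unlimited memory and a tolerance of $90^\circ$. Moreover, for independent poses with uniform orientations and symmetrically distributed positions, the largest probability that any law can guarantee is $\exp(-\Theta(f^2/n))$. The sampled extrinsic law of Tran and Ahn attains this order. For planar networks with $f=n-1$ it is exactly optimal, with probability $n/2^{n-1}$. The bound for arbitrary laws comes from a codimension-two isoperimetric inequality on the Hamming cube, which we prove using a quantum walk on a signed cube.
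\end{abstract}

\section{Introduction}

Suppose that $n$ agents have unknown poses $\m{T}_1,\ldots,\m{T}_n\in SE(3)$, and that each can measure the poses of its neighbors relative to its own body frame. The agents wish to find their poses in one common reference frame, which they are free to choose. Tran and Ahn \cite{TA} solve this \emph{frame localization} problem on a fixed graph with a spanning tree. They run linear consensus on auxiliary matrices and recover the frames by the Gram--Schmidt process. Their law fails when the consensus value is degenerate, so its convergence is only almost global. This paper asks whether that defect belongs to the method or to the problem.

The use of auxiliary variables in an ambient vector space is called the extrinsic approach; see also \cite{SS,LA}. It gives convergence from almost every initial state for each given graph sequence, but the exceptional states depend on the sequence. Regions of attraction that are valid for all switching sequences at once are typically local, such as a half-circle or a convex ball of rotations \cite{Moreau,TGH}. The familiar obstructions to global convergence concern continuous feedback \cite{BB}, continuous choices of a frame \cite{DLS}, or particular dynamics \cite{ST}. On suitable fixed graphs they can be overcome by hybrid logic \cite{Mayhew}, or by electing a leader. One might hope that a sufficiently elaborate law would do the same on switching graphs.

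We show that no law does, and we determine the size of the unavoidable loss. In our model the graph is complete in every round, except that links from at most $f$ agents may be missing. The \emph{guaranteed region} of a law consists of the initial poses from which, after some deadline, the agents' reference frames differ by less than $90^\circ$ for every such graph sequence. Under the distribution of poses in Assumption \ref{ass:poses}, our main result is
\begin{equation}\label{eq:main}
e^{-Cf^2/n}\ \le\ \sup_{\text{laws}}\ \mb{P}(\text{guaranteed region})\ \le\ e^{-cf^2/n},\qquad 2\le f\le n-1,
\end{equation}
with absolute constants $c,C>0$. The supremum is over all laws that work in rounds with relative measurements. The lower bound is achieved by the sampled law of \cite{TA}, which uses twelve numbers per agent and no labels. Thus two occluded agents force a failure probability of order $1/n$. A guarantee with probability tending to one is possible exactly when $f=o(\sqrt n)$. For $f=1$ there is a global law.

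The closest earlier impossibility results are in distributed computing. Our graph model is the mobile omission model of Santoro and Widmayer \cite{SW}. In it, exact consensus is impossible already for $f=1$, whereas approximate consensus on real numbers is possible for all $f<n$ \cite{CFN}. A boundary between one and two faults is known for loop agreement and for approximate agreement on cycles \cite{HKR,AER}. Our reduction in Section \ref{sec:signs} follows the topological method of that literature. Those tasks prescribe which outputs are allowed for given inputs. Frame localization prescribes nothing, and the obstruction comes instead from the relative nature of the measurements. The study of the input sets on which agreement is solvable is known as the condition-based approach \cite{MRR}.

The main new ingredient is the quantitative bound. For binary consensus the bad inputs must separate the Hamming cube, and Harper's inequality \cite{Harper} bounds their number. For frames they need only meet certain two-dimensional surfaces, and the obstruction is defined only modulo two. Theorem \ref{thm:cube} gives the required inequality. It is a discrete relative of Gromov's waist inequality \cite{Gromov}, and we have not found it in the literature. Its proof borrows three tools: signed adjacency matrices of the cube, as in \cite{Huang}; perfect state transfer on the unsigned cube \cite{CDEL}; and the $\mathfrak{sl}_2$ structure of the Boolean lattice \cite{Proctor}.

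Section \ref{sec:prelim} formulates the problem. Section \ref{sec:law} analyzes the extrinsic law and treats $f=1$. Section \ref{sec:bound} proves the bound for arbitrary laws. Section \ref{sec:example} solves a planar case exactly, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Throughout, $n\ge3$ and $\mc{V}=\{1,\ldots,n\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The nuclear norm of a matrix is at most the sum of the Euclidean norms of its rows, and likewise of its columns. The smaller singular value of a $3\times2$ matrix is $\sigma_2(\cdot)$.

\subsection{The special Euclidean group}

A pose is a matrix $\m{T}=\left[\begin{smallmatrix}\m{R}&\m{p}\\ \m{0}&1\end{smallmatrix}\right]$ with $\m{R}\in SO(3)$ and $\m{p}\in\mb{R}^3$. The relative pose of agents $i$ and $j$ is $\m{T}_{ij}=\m{T}_i^{-1}\m{T}_j$. Each rotation is represented by two unit quaternions $\pm q$. The angle between the rotations represented by $q$ and $q'$ is $2\arccos|\langle q,q'\rangle|$.

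A \emph{half-turn} $\m{g}\in SE(3)$ is a rotation of space by $180^\circ$ about a line. It satisfies $\m{g}^2=\m{I}_4$, but a quaternion $\gamma$ of its rotational part satisfies $\gamma^2=-1$.

\subsection{Graph theory}

In a given round, agent $i$ can measure and receive from the agents in a set $\mc{N}_i\subseteq\mc{V}\setminus\{i\}$. We describe the graph by the list $M=(M_1,\ldots,M_n)$, where $M_i=\mc{V}\setminus(\mc{N}_i\cup\{i\})$ is the set of agents that $i$ misses.

\begin{Assumption}\label{ass:graph}
For a fixed integer $1\le f\le n-1$, the graph of every round is \emph{admissible}, meaning that $|M_1\cup\cdots\cup M_n|\le f$. It may change arbitrarily between rounds.
\end{Assumption}

Every admissible graph has a spanning tree, since some agent is heard by all the others.

\subsection{Problem formulation}

A \emph{localization law} is any rule of the following form. Agent $i$ holds a state $z_i(k)$ in an arbitrary set, and $z_i(0)$ does not depend on the poses. In round $k$ it obtains $(j,z_j(k),\m{T}_{ij}(k))$, without noise, for each $j\in\mc{N}_i(k)$. From these data and $z_i(k)$ it computes $z_i(k+1)$. It may then move to $\m{T}_i(k+1)=\m{T}_i(k)\m{\Delta}_i(k)$, where $\m{\Delta}_i(k)\in SE(3)$ is determined by its state. Its estimate $\hat{\m{T}}_i(k)\in SE(3)$ is a function of $z_i(k)$ and may be undefined at some states.

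All these functions may depend on $i,k,n,f$. No continuity is required. When we speak of probabilities, we assume that estimates and displacements depend measurably on the initial poses.

The reference frame that agent $i$ is implicitly using is
\[
\m{C}_i(k)=\m{T}_i(k)\hat{\m{T}}_i(k)^{-1}.
\]
The objective in \cite{TA} is that all the $\m{C}_i$ converge to one constant $\m{T}_c$. We use a much looser tolerance, but we ask for it uniformly over graph sequences.

\begin{Definition}\label{def:region}
Let $\Omega_K\subseteq SE(3)^n$ be the set of initial configurations with the following property. After every admissible sequence of $K$ graphs, all estimates are defined and the rotational parts of $\m{C}_1(K),\ldots,\m{C}_n(K)$ differ pairwise by less than $90^\circ$. The \emph{guaranteed region} of the law is $\Omega=\bigcup_{K_0}\bigcap_{K\ge K_0}\Omega_K$.
\end{Definition}

\begin{Assumption}\label{ass:poses}
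The initial orientations and positions are mutually independent. The orientations are uniform on $SO(3)$. There is a half-turn $\m{g}$ that preserves the distribution of every position.
\end{Assumption}

For example, the positions may be uniform in a common box or ball.

\begin{Problem}
Under Assumptions \ref{ass:graph} and \ref{ass:poses}, determine how large $\mb{P}(\Omega)$ can be, and find a law that comes close to the optimum.
\end{Problem}

\section{Distributed Estimation under Occlusions}\label{sec:law}

\subsection{Estimation law}

We use the law of \cite{TA}, sampled with step $1/n$ and started at the identity. Agent $i$ holds $\m{P}_i=\left[\begin{smallmatrix}\m{Q}_i&\m{q}_i\\ \m{0}&1\end{smallmatrix}\right]$, with $\m{P}_i(0)=\m{I}_4$, and updates it by
\begin{equation}\label{eq:law}
\m{P}_i(k+1)=\m{\Delta}_i(k)^{-1}\Big[\m{P}_i(k)+\frac1n\sum_{j\in\mc{N}_i(k)}\big(\m{T}_{ij}(k)\m{P}_j(k)-\m{P}_i(k)\big)\Big].
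\end{equation}
Its estimate is $\hat{\m{R}}_i^\top=\GS(\m{Q}_i)$ and $\hat{\m{p}}_i=-\hat{\m{R}}_i\m{q}_i$. Here $\GS$ orthonormalizes the first two columns and appends their cross product, as in \cite[Remark 2]{TA}. This map is smooth where those two columns are independent, and $\GS(\m{RQ})=\m{R}\GS(\m{Q})$ for $\m{R}\in SO(3)$.

\subsection{Analysis}

Following \cite{TA}, put $\m{S}_i=\m{T}_i\m{P}_i$. Then
\begin{equation}\label{eq:linear}
\m{S}_i(k+1)=\m{S}_i(k)+\frac1n\sum_{j\in\mc{N}_i(k)}\big(\m{S}_j(k)-\m{S}_i(k)\big),\qquad \m{S}_i(0)=\m{T}_i(0).
\end{equation}
The frame $\m{C}_i$ is obtained by applying $\GS$ to the $3\times3$ block of $\m{S}_i$. Let $\m{Y}_i(k)$ be the first two columns of that block, and let $\m{Y}=\sum_i\m{Y}_i(0)$.

\begin{Lemma}\label{lm:conv}
Fix an initial configuration. Suppose that $\sigma_2\ge\delta>0$ on the convex hull of $\m{Y}_1(1),\ldots,\m{Y}_n(1)$, for every admissible first graph. Then there is a constant $\kappa$ such that every admissible sequence has a $\m{T}_c\in SE(3)$ with
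\begin{equation}\label{eq:rate}
\|\m{C}_i(k)-\m{T}_c\|\le\kappa\,(f/n)^k\qquad(i\in\mc{V},\ k\ge1).
\end{equation}
\end{Lemma}

\begin{proof}
In each round choose a set $F$ of exactly $f$ agents that contains every $M_i$. Then $\m{S}_i(k+1)$ equals $\frac1n\sum_{j\notin F}\m{S}_j(k)$ plus $f/n$ times a convex combination of the $\m{S}_j(k)$. The first term does not depend on $i$. Hence the convex hulls of the $\m{S}_i(k)$ are nested, and their diameters shrink by the factor $f/n$ or better. Finally, $\GS$ is Lipschitz on the compact set of $3\times2$ matrices with norm at most $1$ and $\sigma_2\ge\delta$.
\end{proof}

\begin{Theorem}\label{thm:law}
Let Assumptions \ref{ass:graph} and \ref{ass:poses} hold with $f\ge2$. With probability at least $\exp(-Cf^2/n)$, where $C$ is absolute, the initial configuration is such that law \eqref{eq:law} satisfies \eqref{eq:rate} for all admissible sequences. In particular, $\mb{P}(\Omega)\ge\exp(-Cf^2/n)$.
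\end{Theorem}

\begin{proof}
By \eqref{eq:linear},
\[
n\m{Y}_i(1)=\m{Y}+\sum_{j\in M_i}\big(\m{Y}_i(0)-\m{Y}_j(0)\big),
\]
and the last sum has norm at most $2f$. So Lemma \ref{lm:conv} applies on the event $\mc{E}_1=\{\sigma_2(\m{Y})>2f\}$. It also applies on the event $\mc{E}_2$ that every $\m{R}_i(0)$ has rotation angle less than $90^\circ$, because then all the $\m{R}_i(0)$ have positive definite symmetric part. Lemma \ref{lm:prob} in the Appendix shows that $\mb{P}(\mc{E}_1\cup\mc{E}_2)\ge\exp(-Cf^2/n)$.
\end{proof}

\subsection{A single occluded agent}

For $f=1$, labels and one discontinuous choice remove the exceptional set. The idea of first reducing to two candidates is standard in fault-tolerant agreement \cite{HKR,AER}.

\begin{Theorem}\label{thm:one}
If Assumption \ref{ass:graph} holds with $f=1$, there is a law that satisfies \eqref{eq:rate} from every initial configuration.
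\end{Theorem}

\begin{proof}
The agents forward the two frames $\m{T}_1(0)$ and $\m{T}_2(0)$, expressed in their own body frames, whenever they know them. After the first round, agent $i$ sets $s_i=0$ if $i=1$ or it has heard agent $1$. Otherwise it sets $s_i=1$, and in that case it is agent $2$ or has heard agent $2$. From then on the scalars $s_i$ follow the averaging rule in \eqref{eq:linear}.

By induction, an agent with $s_i<1$ knows the first frame and an agent with $s_i>0$ knows the second. Fix a Borel right inverse $\log$ of the exponential map of $SE(3)$. Each agent can choose its estimate so that
\[
\m{C}_i=\m{T}_1(0)\exp\big(s_i\log\m{T}_{12}(0)\big).
\]
The $s_i$ approach a common limit at the rate $n^{-k}$, as in Lemma \ref{lm:conv}.
\end{proof}

\section{A Bound for Arbitrary Localization Laws}\label{sec:bound}

In this section $f\ge2$. We first show that any law produces a system of signs on a subset of the Hamming cube. We then bound the size of every subset that carries such signs.

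\subsection{From frame estimates to signs}\label{sec:signs}

Fix a law, a half-turn $\m{g}$, and a configuration $(\m{T}_1^0,\ldots,\m{T}_n^0)$. Let $\mc{Q}=\{\pm1\}^n$, with uniform probability $\mu$. To $x\in\mc{Q}$ associate the configuration in which agent $i$ starts at $\m{T}_i^0$ if $x_i=1$, and at $\m{g}\m{T}_i^0$ if $x_i=-1$. Let $\mc{A}$ be the set of $x$ whose configuration lies in $\Omega$. Since $\mc{A}$ is finite, all these configurations lie in one $\Omega_K$.

An \emph{execution} $\xi$ is a point $x$ together with a finite admissible sequence of graphs. We write $\xi M$ for its extension by one graph $M$, and $\bar\xi$ for the execution with $x$ replaced by $-x$. Passing to $\bar\xi$ multiplies every pose on the left by $\m{g}$. This changes no measurement, and hence no state. Therefore
\begin{equation}\label{eq:equiv}
\m{C}_i(\bar\xi)=\m{g}\,\m{C}_i(\xi),\qquad \mc{A}=-\mc{A}.
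\end{equation}

Let $\mc{X}_k$ be the set of executions of length $k$ that start in $\mc{A}$, so that $\mc{X}_0=\mc{A}$. Define the \emph{view} of agent $i$ recursively, as an indexed family, by
\[
\nu_i(x)=x_i,\qquad \nu_i(\xi M)=\big(\nu_j(\xi)\big)_{j\notin M_i}.
\]
By induction, $\nu_i(\xi)$ determines the state and the pose of agent $i$, and so it determines $\m{C}_i(\xi)$. Call a set of executions of equal length \emph{$f$-close} if all but at most $f$ of the maps $\nu_i$ are constant on it. This property is preserved by $\xi\mapsto\bar\xi$. A subset of $\mc{Q}$ is $f$-close when it lies in a subcube of dimension at most $f$.

\begin{Definition}
Let $\mc{X}$ be one of the sets $\mc{X}_k$, or any subset of $\mc{Q}$ closed under $x\mapsto\bar x=-x$. A \emph{twist of range $f$} on $\mc{X}$ consists of signs $a(\xi,\eta)\in\{\pm1\}$ for the $f$-close pairs, and signs $\epsilon(\xi)\in\{\pm1\}$, such that
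\begin{align}
a(\xi,\eta)\,a(\eta,\zeta)&=a(\xi,\zeta)\quad\text{if $\{\xi,\eta,\zeta\}$ is $f$-close},\tag{T1}\\
a(\bar\xi,\bar\eta)&=\epsilon(\xi)\,\epsilon(\eta)\,a(\xi,\eta),\tag{T2}\\
\epsilon(\bar\xi)&=-\epsilon(\xi).\tag{T3}
\end{align}
\end{Definition}

By (T1), $a$ is symmetric, $a(\xi,\xi)=1$, and the product of $a$ around any closed walk within an $f$-close set is $1$. A twist restricts to a twist of any smaller range.

\begin{Lemma}\label{lm:final}
The set $\mc{X}_K$ carries a twist of range $f$.
\end{Lemma}

\begin{proof}
Choose a quaternion $q(\xi)$ for the rotational part of each $\m{C}_1(\xi)$, and put $a(\xi,\eta)=\operatorname{sign}\langle q(\xi),q(\eta)\rangle$.

Since $f<n$, on any $f$-close set some agent $i$ has a constant view. So $\m{C}_i$ is constant on that set; let $q_*$ be a quaternion for it. By the definition of $\Omega_K$, there are signs $s(\xi)$ such that every $s(\xi)q(\xi)$ makes an angle less than $45^\circ$ with $q_*$ in $\mb{R}^4$. These vectors have positive pairwise inner products. Hence $a(\xi,\eta)=s(\xi)s(\eta)$ on the set, which proves (T1).

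By \eqref{eq:equiv}, $q(\bar\xi)=\epsilon(\xi)\gamma q(\xi)$ for some sign $\epsilon(\xi)$. Multiplication by $\gamma$ is an isometry, which gives (T2). Applying the relation twice and using $\gamma^2=-1$ gives (T3).
\end{proof}

\begin{Lemma}\label{lm:descent}
If $\mc{X}_{k+1}$ carries a twist of range $f$, then so does $\mc{X}_k$. Consequently $\mc{A}$ carries a twist of range $f$.
\end{Lemma}

\begin{proof}
Let $(a,\epsilon)$ be the given twist. For an admissible $M$, let $M^{(l)}$ be the admissible list obtained by emptying all entries after the $l$-th. For $\xi\in\mc{X}_k$ put
\[
s_\xi(M)=\prod_{l=1}^n a\big(\xi M^{(l-1)},\xi M^{(l)}\big).
\]
Suppose that two admissible lists $M,N$ differ only in entry $i$. Then the executions $\xi M^{(l-1)}$, $\xi M^{(l)}$, $\xi N^{(l)}$, $\xi N^{(l-1)}$ differ only in the views of $i$ and $l$. As $f\ge2$, the product of $a$ around them is $1$. Multiplying these identities over $l$ gives
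\begin{equation}\label{eq:ladder}
a(\xi M,\xi N)=s_\xi(M)\,s_\xi(N).
\end{equation}

For $S\subseteq\mc{V}$ with $|S|\le f$, let $M^S$ be the graph with $M^S_j=S\setminus\{j\}$. Let $\xi,\eta\in\mc{X}_k$ be $f$-close, and let $I$ be the set of agents whose views differ. If $I\subseteq M_j$ for all $j\notin I$, then $\xi M$ and $\eta M$ can differ only in the views of agents in $I$. For such $M$ define
\[
b(M)=s_\xi(M)\,a(\xi M,\eta M)\,s_\eta(M),
\]
and set $a'(\xi,\eta)=b(M^I)$.

We claim that $b(M^S)=b(M^I)$ whenever $I\subsetneq S$ and $|S|\le f$. Pass from $M^I$ to $M^S$ one entry at a time. If two consecutive lists $M,N$ differ in entry $i$, then $\xi M,\eta M,\eta N,\xi N$ differ only in the views of $I\cup\{i\}$. This set has at most $f$ elements. So (T1) and \eqref{eq:ladder} give $b(M)=b(N)$, which proves the claim.

For an $f$-close triple $\xi,\eta,\zeta$, let $S$ be the set of agents whose views are not constant on it. By the claim, all three values of $a'$ can be computed with the same graph $M^S$. The triple $\xi M^S,\eta M^S,\zeta M^S$ is $f$-close, so $a'$ satisfies (T1).

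Finally put $\epsilon'(\xi)=\epsilon(\xi M^\emptyset)$, which satisfies (T3). Telescoping (T2) gives $s_{\bar\xi}(M)=\epsilon'(\xi)\epsilon(\xi M)s_\xi(M)$. This yields (T2) for $(a',\epsilon')$.
\end{proof}

\subsection{Analysis on the Hamming cube}

In this subsection $\mc{A}=-\mc{A}$ is an arbitrary subset of $\mc{Q}$, and $\mc{B}=\mc{Q}\setminus\mc{A}$. Distances are Hamming distances.

\begin{Theorem}\label{thm:cube}
If $\mc{A}$ carries a twist of range $f$, where $2\le f\le n-1$, then
\[
\mu(\mc{A})\le1-\frac1{20n}\qquad\text{and}\qquad\mu(\mc{A})\le\exp(-cf^2/n),
\]
where $c>0$ is absolute.
\end{Theorem}

The proof extends the twist to signs on all edges of the cube. Without signs, a quantum walk carries every vertex to its antipode at time $\pi/2$. Condition (T3) forces the amplitude of that transition to vanish. We show that a small set $\mc{B}$ cannot cause so large a change.

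A \emph{signing} consists of signs $\alpha(x,y)=\alpha(y,x)$ on the edges of $\mc{Q}$, and signs $\epsilon(x)$ on its vertices, that satisfy (T2) and (T3). Suppose that such signs are given only on a symmetric set of vertices and a symmetric set of edges between them. They extend to a signing: choose the sign freely on one member of each remaining antipodal pair, first of vertices and then of edges. A square of $\mc{Q}$ is \emph{negative} if the product of its four edge signs is $-1$.

Let $\m{A}$ be the signed adjacency matrix. For a base vertex $b\in\mc{Q}$, the \emph{level} $\ell(x)$ is the distance from $x$ to $b$. Let $\mc{L}_\ell$ be the space of vectors supported on level $\ell$; it is zero unless $0\le\ell\le n$. Write $\m{A}=\m{U}+\m{D}$, where $\m{U}$ raises the level and $\m{D}=\m{U}^\top$ lowers it. Let $\m{H}$ be the diagonal matrix with entries $n-2\ell(x)=\langle b,x\rangle$. Counting walks of length two gives
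\begin{equation}\label{eq:comm}
\m{DU}-\m{UD}=\m{H}+\m{E}.
\end{equation}
Here $\m{E}_{xz}=\pm2$ if $x$ and $z$ have the same level and are opposite corners of a negative square, and $\m{E}_{xz}=0$ otherwise.

\begin{Lemma}\label{lm:walk}
For every signing there is a base vertex $b$ for which both of the following hold.
\begin{enumerate}
\item[(i)] $\|\m{E}\|_*\ge2^n/\pi$.
\item[(ii)] Every subspace $\mc{W}\subseteq\ker\m{E}$ that is invariant under $\m{A}$ and $\m{H}$ has dimension at most $2^{n-1}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Define $\m{J}$ on basis vectors by $\m{J}\m{e}_x=\epsilon(x)\m{e}_{-x}$. It is orthogonal and anticommutes with $\m{H}$. It commutes with $\m{A}$ by (T2), and $\m{J}^\top=-\m{J}$ by (T3). Hence
\[
\m{V}=\m{J}e^{\ii\pi\m{A}/2}
\]
is unitary and satisfies $\m{V}^\top=-\m{V}$. In particular, its diagonal is zero.

For $x\ne y$ and a uniformly random $b$, we have $\langle b,x\rangle\neq\langle b,y\rangle$ with probability at least $1/2$. Since $\m{V}$ does not depend on $b$, we can fix $b$ so that
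\begin{equation}\label{eq:off}
\sum_{\ell(x)\ne\ell(y)}|\m{V}_{xy}|^2\ge2^{n-1}.
\end{equation}

We have $[\m{A},\m{H}]=2(\m{U}-\m{D})$, so \eqref{eq:comm} gives $[\m{A},[\m{A},\m{H}]]=4(\m{H}+\m{E})$. Put $\m{H}(t)=e^{\ii t\m{A}}\m{H}e^{-\ii t\m{A}}$, and define $\m{E}(t)$ in the same way. Then $\m{H}''(t)=-4\m{H}(t)-4\m{E}(t)$. Variation of constants gives
\[
\m{F}:=\m{H}(\pi/2)+\m{H}=-2\int_0^{\pi/2}\sin(2t)\,\m{E}(t)\,dt.
\]
Since $\m{HJ}=-\m{JH}$, it follows that
\begin{equation}\label{eq:VH}
[\m{V},\m{H}]=\m{J}\m{F}e^{\ii\pi\m{A}/2},\qquad \|[\m{V},\m{H}]\|_*\le2\|\m{E}\|_*.
\end{equation}

For (i), let $\m{V}_0$ be the part of $\m{V}$ that preserves levels. The eigenvalues of $\m{H}$ differ by even integers, so
\[
\m{V}_0=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\ii\theta\m{H}}\m{V}e^{-\ii\theta\m{H}}\,d\theta.
\]
The integrand differs from $\m{V}$ by at most $|\theta|\,\|[\m{V},\m{H}]\|_*$ in nuclear norm. Thus $\|\m{V}-\m{V}_0\|_*\le\frac\pi2\|\m{E}\|_*$. The sum in \eqref{eq:off} equals $\tr(\m{V}^*(\m{V}-\m{V}_0))$, which is at most $\|\m{V}-\m{V}_0\|_*$. This proves (i).

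For (ii), complexify $\mc{W}$. It is preserved by every $e^{\ii t\m{A}}$ and annihilated by $\m{F}$. So $[\m{V},\m{H}]$ vanishes on it, by \eqref{eq:VH}. Hence $\m{V}$ maps $\mc{W}\cap\mc{L}_\ell$ isometrically into $\mc{L}_\ell$. As $\mc{W}$ is the sum of these intersections, $\dim\mc{W}\le\|\m{V}_0\|_F^2$. This is at most $2^{n-1}$ by \eqref{eq:off}.
\end{proof}

Part (i) handles small $f$.

\begin{Lemma}\label{lm:two}
If $\mc{A}$ carries a twist of range $2$, then $\mu(\mc{B})\ge1/(20n)$.
\end{Lemma}

\begin{proof}
For $x\in\mc{A}$, let $n_1(x)$ and $n_2(x)$ count the points of $\mc{B}$ at distances $1$ and $2$ from $x$. Put $\lambda(x)=n_1(x)+n_2(x)/n$. Double counting gives
\begin{equation}\label{eq:lambda}
\sum_{x\in\mc{A}}\lambda(x)\le\tfrac32\,n|\mc{B}|.
\end{equation}

We choose a signing as follows. Within $\mc{A}$, use the signs of the twist. For each $y\in\mc{B}$ that has neighbors in $\mc{A}$, choose one of them, $h(y)$, with the least value of $\lambda$. Do so with $h(-y)=-h(y)$. Put $\epsilon(y)=\epsilon(h(y))$, and put $\alpha(y,x)=a(h(y),x)$ for each neighbor $x\in\mc{A}$ of $y$. These signs satisfy (T2) and (T3). Extend them to a signing.

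Consider a negative square $x,y,z,w$ whose opposite corners $x,z$ lie in $\mc{A}$. One of its two paths from $x$ to $z$, say the one through $y$, has
\begin{equation}\label{eq:wrong}
\alpha(x,y)\,\alpha(y,z)\ne a(x,z).
\end{equation}
By (T1), $y\in\mc{B}$. Say that the square has type 1 if $w\in\mc{B}$, and type 2 if $w\in\mc{A}$.

We count the squares of type 2 with a given $y$. Let superscripts denote flipped coordinates, and write $x=y^i$, $z=y^j$, $w=y^{ij}$ and $h(y)=y^k$. Then \eqref{eq:wrong} says that
\[
a(y^i,y^j)\,a(y^j,y^k)\,a(y^k,y^i)=-1,
\]
so $k\notin\{i,j\}$. Suppose that $y^{ik},y^{jk},y^{ijk}$ all lie in $\mc{A}$. By (T1), the displayed product is then the product of $a$ around the hexagon $y^i,y^{ij},y^j,y^{jk},y^k,y^{ik}$. This hexagon bounds three squares that meet at $y^{ijk}$ and lie in $\mc{A}$, so the product is $1$, a contradiction. Hence one of $y^{ik},y^{jk},y^{ijk}$ lies in $\mc{B}$. These points are at distances $1,1,2$ from $h(y)$. The number of possible pairs $\{i,j\}$ is therefore at most
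\[
n\,n_1(h(y))+n_2(h(y))=n\,\lambda(h(y)).
\]

Let $t_1(x)$ and $t_2(x)$ count the squares of each type that contain $x\in\mc{A}$. Both vanish when $\lambda(x)=0$, and we omit such $x$ from the sums below. We have $t_1(x)\le\binom{n_1(x)}2\le\lambda(x)^2/2$. The minimality of $\lambda(h(y))$ gives $\sum_xt_2(x)/\lambda(x)\le2n|\mc{B}|$. By \eqref{eq:lambda} and the Cauchy--Schwarz inequality,
\[
\sum_x\sqrt{t_1(x)+t_2(x)}\le\Big(\sum_x\lambda(x)\Big)^{1/2}\Big(\sum_x\frac{t_1(x)+t_2(x)}{\lambda(x)}\Big)^{1/2}\le\sqrt{\tfrac32\cdot\tfrac{11}4}\;n|\mc{B}|.
\]
So the $\mc{A}\times\mc{A}$ block of $\m{E}$ has nuclear norm at most $4.1\,n|\mc{B}|$, for every base vertex.

The rest of $\m{E}$ is covered by $|\mc{B}|$ rows and $|\mc{B}|$ columns. Each has at most $n^2/4$ nonzero entries, and so has Euclidean norm at most $n$. Thus $\|\m{E}\|_*\le6.1\,n|\mc{B}|$. Lemma \ref{lm:walk}(i) and $6.1\pi<20$ finish the proof.
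\end{proof}

For larger $f$ we keep the negative squares far from $\mc{A}$. Let $\mc{A}^{+\rho}$ be the set of points within distance $\rho$ of $\mc{A}$.

\begin{Lemma}\label{lm:thicken}
If $\mc{A}$ carries a twist of range $f$ and $\rho$ is an integer with $0\le3\rho\le f$, then $\mc{A}^{+\rho}$ carries a twist of range $f-3\rho$.
\end{Lemma}

\begin{proof}
Choose an odd map $\mc{A}^{+\rho}\to\mc{A}$ that moves each point by at most $\rho$. It sends $(f-3\rho)$-close triples to $f$-close triples. Pull back $a$ and $\epsilon$ along it.
\end{proof}

\begin{Lemma}\label{lm:growth}
Let $r$ be an integer with $1\le r\le\sqrt n/20$. If $\mc{A}$ carries a twist of range $12r+5$, then $\mu(\mc{B})\ge r^2/(32n)$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lm:thicken}, $\mc{A}^{+(4r+1)}$ carries a twist of range $2$. Extend its vertex and edge signs to a signing, and take $b$ from Lemma \ref{lm:walk}. Let $\mc{Z}$ be the set of all corners of negative squares. Every negative square has a corner outside $\mc{A}^{+(4r+1)}$, so $\mc{Z}$ is at distance at least $4r$ from $\mc{A}$.

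The \emph{depth} of a vector is the distance from its support to $\mc{Z}$; the zero vector has infinite depth. A vector is \emph{clean} if its depth is positive. Clean vectors lie in $\ker\m{E}$. Applying $\m{U}$ or $\m{D}$ lowers depth by at most one. In particular:
\begin{equation}\label{eq:depth}
\text{if $u$ is supported on $\mc{A}$ and $\deg p\le r-1$, then $p(\m{UD})u$ has depth greater than $2r$.}
\end{equation}

\emph{Step 1: an invariant subspace.} Let $k\le n/2$, $v\in\mc{L}_k$ and $\m{D}v=0$. If $v,\m{U}v,\ldots,\m{U}^{j-1}v$ are clean, then induction with \eqref{eq:comm} gives
\begin{equation}\label{eq:string}
\m{D}\m{U}^jv=j(n-2k-j+1)\,\m{U}^{j-1}v.
\end{equation}
Hence $\|\m{U}^jv\|^2=j(n-2k-j+1)\|\m{U}^{j-1}v\|^2$. Provided that its predecessors are clean, the vector $\m{U}^{\ell-k}v$ is therefore zero for $\ell>n-k$. For $k\le\ell\le n-k$ and $v\ne0$, it is a nonzero eigenvector of $\m{UD}$ with eigenvalue
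\begin{equation}\label{eq:eig}
(\ell-k)(n-k-\ell+1).
\end{equation}
For fixed $\ell$, these eigenvalues are distinct for distinct $k$ in this range.

Let $\mc{P}_k$ be the space of $v\in\mc{L}_k$ such that $\m{D}v=0$ and $\m{U}^jv$ is clean for all $j\ge0$. The span of all the spaces $\m{U}^j\mc{P}_k$ with $k\le n/2$ lies in $\ker\m{E}$ and is invariant under $\m{U},\m{D},\m{H}$. So Lemma \ref{lm:walk}(ii) gives
\begin{equation}\label{eq:upper}
\sum_{k\le n/2}(n-2k+1)\dim\mc{P}_k\le2^{n-1}.
\end{equation}

\emph{Step 2: a lower bound on dimensions.} Let $\mc{B}_\ell$ be the part of $\mc{B}$ on level $\ell$. We claim that for every integer $\ell\le n/2$,
\begin{equation}\label{eq:window}
\sum_{s=0}^{r-1}\dim\mc{P}_{\ell-s}\ \ge\ \binom n\ell-\binom n{\ell-r}-\sum_{t\ge0}|\mc{B}_{\ell+tr}|,
\end{equation}
where binomial coefficients with negative lower index are zero. Consider the vectors $u\in\mc{L}_\ell$ such that $\m{D}^ru=0$ and $\m{U}^{tr}u$ vanishes on $\mc{B}$ for all $t\ge0$. Counting equations, they form a space whose dimension is at least the right side of \eqref{eq:window}. It suffices to show that every such $u$ lies in $\sum_{s<r}\m{U}^s\mc{P}_{\ell-s}$.

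For $0\le s<r$ put $\theta_s=s(n-2\ell+s+1)$. These numbers are distinct. If $\phi\in\mc{L}_\ell$ has depth greater than $s$, then applying \eqref{eq:comm} to $\m{D}\phi,\ldots,\m{D}^s\phi$ gives
\begin{equation}\label{eq:shift}
\m{D}^s(\m{UD}-\theta_s)\phi=\m{U}\m{D}^{s+1}\phi.
\end{equation}
Multiply this identity by $\m{U}^s$, and use it for $s=r-1,\ldots,0$ with $\phi=\prod_{s<s'<r}(\m{UD}-\theta_{s'})u$. This is allowed by \eqref{eq:depth}, and it yields
\[
\prod_{s=0}^{r-1}(\m{UD}-\theta_s)u=\m{U}^r\m{D}^ru=0.
\]
By Lagrange interpolation, $u=\sum_su_s$, where $\m{UD}u_s=\theta_su_s$ and each $u_s$ is a polynomial of degree $r-1$ in $\m{UD}$ applied to $u$. So $u_s$ has depth greater than $2r$.

Put $v_s=\m{D}^su_s/\prod_{s'<s}(\theta_s-\theta_{s'})$. Applying \eqref{eq:shift} to $u_s$ with the indices $0,\ldots,s$ shows that $\m{U}^sv_s=u_s$ and $\m{UD}v_s=0$. Since $\m{U}=\m{D}^\top$, the latter gives $\m{D}v_s=0$. The vectors $v_s,\ldots,\m{U}^sv_s$ have depth greater than $2r-2s$, so they are clean.

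It remains to show that the higher vectors $\m{U}^jv_s$ are clean. Suppose that for every $s$ those on levels below $\ell+tr$ are clean. We have just shown this for $t=0$. By Step 1, the nonzero vectors among $\m{U}^{s+tr}v_s$, $0\le s<r$, are eigenvectors of $\m{UD}$ with distinct eigenvalues. Their sum is $\m{U}^{tr}u$, which is supported on $\mc{A}$. By interpolation and \eqref{eq:depth}, each of them has depth greater than $2r$. Hence the vectors on levels below $\ell+(t+1)r$ are clean as well. By induction $v_s\in\mc{P}_{\ell-s}$, which proves \eqref{eq:window}.

\emph{Step 3: counting.} Some residue class of levels modulo $r$ contains at most $|\mc{B}|/r$ points of $\mc{B}$. Let $\ell_1\in(n/2-r,n/2]$ belong to that class. Put $\ell_j=\ell_1-(j-1)r$ and $N=\lceil3\sqrt n/r\rceil$. For $k\le\ell_j$ we have $n-2k+1\ge2(j-1)r$. Thus \eqref{eq:upper} and \eqref{eq:window} give
\begin{align*}
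2^{n-1}&\ge\sum_{j=1}^N2(j-1)r\left[\binom n{\ell_j}-\binom n{\ell_{j+1}}-\frac{|\mc{B}|}r\right]\\
&=2r\sum_{j=2}^N\binom n{\ell_j}-2r(N-1)\binom n{\ell_{N+1}}-N(N-1)|\mc{B}|.
\end{align*}
Every binomial coefficient is at most $2^n/\sqrt n$, and they increase up to $n/2$. By Lemma \ref{lm:conc}, those with index at most $n/2-2\sqrt n$ sum to at most $e^{-8}2^n$. Since $\ell_{N+1}\le n/2-3\sqrt n$, we obtain
\[
r\sum_{j=2}^N\binom n{\ell_j}\ge\sum_{\ell_{N+1}<k\le\ell_2}\binom nk\ge2^n\Big(\frac12-\frac{2r}{\sqrt n}-e^{-8}\Big),
\qquad
\sqrt n\binom n{\ell_{N+1}}\le e^{-8}2^n.
\]
Also $r(N-1)\le3\sqrt n$. Therefore
\[
N(N-1)\,\mu(\mc{B})\ge\tfrac12-4r/\sqrt n-8e^{-8}\ge0.29.
\]
As $N(N-1)\le9.15\,n/r^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
The first bound is Lemma \ref{lm:two}. Next we show that
\begin{equation}\label{eq:min}
1-\mu(\mc{A})\ge c_0\min\{1,f^2/n\},\qquad c_0=1/51200.
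\end{equation}
If $f<17$ or $n<400$, this follows from Lemma \ref{lm:two}. Otherwise apply Lemma \ref{lm:growth} with
\[
r=\min\big\{\lfloor(f-5)/12\rfloor,\lfloor\sqrt n/20\rfloor\big\}\ge\min\{f,\sqrt n\}/40.
\]

If $f^2/n\le800$, then \eqref{eq:min} gives the second bound with $c=c_0/800$. If $f^2/n>800$, put $\rho=\lfloor f/6\rfloor$. Then $\mc{A}^{+\rho}$ carries a twist of range at least $f/2\ge\sqrt n$. By \eqref{eq:min} its complement has measure at least $c_0$, and this complement is at distance more than $f/6$ from $\mc{A}$. Lemma \ref{lm:conc} gives
\[
\mu(\mc{A})\le c_0^{-1}e^{-f^2/(36n)}\le e^{-f^2/(72n)}.\qedhere
\]
\end{proof}

\subsection{Size of the guaranteed region}

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{ass:graph} and \ref{ass:poses} hold with $2\le f\le n-1$. Every localization law satisfies
\[
\mb{P}(\Omega)\le\min\Big\{1-\frac1{20n},\ \exp(-cf^2/n)\Big\},
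\]
and the extrinsic law \eqref{eq:law} satisfies $\mb{P}(\Omega)\ge\exp(-Cf^2/n)$. The constants $c,C>0$ are absolute.
\end{Theorem}

\begin{proof}
Draw $(\m{T}_i^0)$ according to Assumption \ref{ass:poses}, and use the half-turn $\m{g}$ given there. For each $x\in\mc{Q}$, the associated configuration has the same distribution as $(\m{T}_i^0)$. Hence $\mb{P}(\Omega)=\mb{E}\,\mu(\mc{A})$. Lemmas \ref{lm:final} and \ref{lm:descent} and Theorem \ref{thm:cube} bound $\mu(\mc{A})$ for every choice of $(\m{T}_i^0)$. The statement about \eqref{eq:law} is Theorem \ref{thm:law}.
\end{proof}

\begin{Corollary}
Under the same assumptions, for $2\le f\le\sqrt n$ the least possible value of $1-\mb{P}(\Omega)$ has order $f^2/n$. Law \eqref{eq:law} attains it up to an absolute factor.
\end{Corollary}

\begin{Remark}[Other problems covered]
Taking $\hat{\m{T}}_i=\m{I}_4$ gives $\m{C}_i=\m{T}_i$. So the bound also applies to sampled controllers that align the agents' actual attitudes from relative measurements. By conditioning, it applies to initial states drawn at random independently of the poses, if the guarantee must cover all graph sequences for the state drawn. It also applies to every class of graph sequences that contains the admissible ones.
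\end{Remark}

\begin{Remark}[The deadline]
A uniform deadline is often automatic. Suppose that, from a given configuration and along every admissible sequence, each agent eventually commits irrevocably to a reference frame, and that these frames are pairwise within less than $90^\circ$. There are finitely many admissible graphs, so K\H{o}nig's lemma puts the configuration in $\Omega$. The same holds if the disagreement tends to zero along every sequence, and stays below $90^\circ$ once it has fallen below some fixed $\delta>0$.
\end{Remark}

\begin{Remark}[What is not excluded]
The theorem does not exclude eventual agreement without a deadline or a stability property, as in stabilizing consensus \cite{CM}. It does not exclude almost sure convergence along each graph sequence fixed in advance, which is the type of statement proved in \cite{TA}. The proof also uses the fact that the graph may change after every exchange of messages.
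\end{Remark}

\section{Example: An Exact Optimum}\label{sec:example}

For $f=n-1$ the twist gives an explicit bound, which is attained in the plane. Call a network \emph{planar} if it satisfies Assumption \ref{ass:poses} with three changes: the positions lie in a horizontal plane, the orientations are uniform rotations about the vertical, and $\m{g}$ has a vertical axis.

\begin{Theorem}
Let $f=n-1$. Under Assumption \ref{ass:poses}, and also for planar networks, every localization law satisfies $\mb{P}(\Omega)\le n/2^{n-1}$. For planar networks, law \eqref{eq:law} attains equality.
\end{Theorem}

\begin{proof}
In both cases $\mb{P}(\Omega)=\mb{E}\,\mu(\mc{A})$, so it suffices to show that $|\mc{A}|\le2n$. Otherwise more than $n$ points of $\mc{A}$ have $x_n=1$. By Lemma \ref{lm:sauer}, these points show all four sign patterns on some two other coordinates. Since $\mc{A}=-\mc{A}$, all eight patterns occur on those two coordinates together with the last.

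Choose one point of $\mc{A}$ for each pattern, taking opposite points for opposite patterns. This map $\{\pm1\}^3\to\mc{A}$ sends $2$-close sets to $(n-1)$-close sets. Pulling back the twist on $\mc{A}$ gives a twist of range $2$ on all of $\{\pm1\}^3$. This contradicts Lemma \ref{lm:two}.

In a planar network, the two columns of any convex combination of the $\m{Y}_i(0)$ are orthogonal and have equal length. This length is bounded away from zero if the headings lie in an open half-circle, and Lemma \ref{lm:conv} then applies. That event has probability $n/2^{n-1}$: it is the union, over the $n$ agents, of the disjoint events that all other headings lie less than $180^\circ$ counterclockwise from that agent's heading.
\end{proof}

Consequently, under arbitrary switching among graphs with spanning trees, no law in our class has a guaranteed region of larger measure than the classical half-circle region \cite{Moreau}.

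\section{Conclusion}\label{sec:conclusion}

For round-based networks with relative measurements, a common frame can be guaranteed from all initial poses against one occluded agent per round, but not against two. For $2\le f\le n-1$ and the random poses of Assumption \ref{ass:poses}, the best guaranteed region has probability $\exp(-\Theta(f^2/n))$. The extrinsic law of Tran and Ahn already reaches this order, so labels, memory and hybrid logic can improve only the constant in the exponent. We have not tried to optimize the constants. Their sharp values in three dimensions remain open, as does the corresponding problem on sparse nominal graphs.

\appendix

\section{Sums of Random Rotations}

\begin{Lemma}\label{lm:prob}
Let $\m{R}_1,\ldots,\m{R}_n$ be independent and uniform on $SO(3)$, and let $2\le f\le n-1$. The events in the proof of Theorem \ref{thm:law} satisfy $\mb{P}(\mc{E}_1\cup\mc{E}_2)\ge\exp(-Cf^2/n)$.
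\end{Lemma}

\begin{proof}
Write $\m{Y}=[\m{y}_1,\m{y}_2]=\sum_i\m{R}_i[\m{e}_1,\m{e}_2]$.

\emph{Small $f$.} Put $s=2f$ and suppose that $s\le\sqrt n$, so that $n\ge16$. The vector $\m{y}_1$ has characteristic function $(\sin|t|/|t|)^n$. Use $|\sin\tau/\tau|\le e^{-\tau^2/6}$ on $(0,\pi]$, and $|\sin\tau/\tau|\le1/\tau$ beyond. Fourier inversion then bounds the density of $\m{y}_1$ by $O(n^{-3/2})$. Hence $\mb{P}(|\m{y}_1|\le2s)=O(s^3n^{-3/2})$.

Let $m=\max\{s,\|\m{Y}\|\}$. If $\sigma_2(\m{Y})\le s$, then $|\m{y}_1\cos\varphi+\m{y}_2\sin\varphi|\le2s$ on an interval of angles of length $2s/m$. The distribution of $\m{Y}$ is invariant under right multiplication by planar rotations. Integrating over $\varphi$ therefore gives
\[
2s\,\mb{P}(\sigma_2(\m{Y})\le s)\le2\pi\,\mb{E}\big[m\,\m{1}\{|\m{y}_1|\le2s\}\big].
\]
On the last event, $m\le2s+|\m{y}_2|$. Given all the $\m{R}_i\m{e}_1$, the vectors $\m{R}_i\m{e}_2$ are independent centered unit vectors. So the conditional mean of $|\m{y}_2|$ is at most $\sqrt n$. We conclude that $1-\mb{P}(\mc{E}_1)\le C_1f^2/n$ for an absolute $C_1$. This proves the lemma when $f^2/n\le c_1$, for a sufficiently small absolute $c_1>0$.

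\emph{Large $f$.} Suppose that $f^2/n>c_1$, and put $\theta=6(f+\sqrt n)/n$. Then $n\theta^2=O(f^2/n)$. If $\theta>1$, we have
\[
\mb{P}(\mc{E}_2)=\big(\tfrac12-\tfrac1\pi\big)^n\ge e^{-2n}\ge e^{-2n\theta^2}.
\]
If $\theta\le1$, draw the rotations instead from the density $1+\theta\tr\m{R}$. Under the uniform distribution, $\tr\m{R}\ge-1$, $\mb{E}\m{R}=\m{0}$ and $\mb{E}[\m{R}\tr\m{R}]=\m{I}_3/3$. So this is a probability density, and its second moment is $1+\theta^2$.

Under the new distribution, $\m{Y}$ has mean $\frac{n\theta}3[\m{e}_1,\m{e}_2]$ and total variance at most $2n$. With probability at least $1/2$ it is less than $2\sqrt n$ from its mean, and then $\sigma_2(\m{Y})>2f$. The Cauchy--Schwarz inequality now gives, under the uniform distribution,
\[
\mb{P}(\mc{E}_1)\ge\tfrac14(1+\theta^2)^{-n}\ge\tfrac14e^{-n\theta^2}.
\]
Since $f^2/n>c_1$, the factor $1/4$ can be absorbed into $C$.
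\end{proof}

\section{Two Standard Facts on the Cube}

\begin{Lemma}[\cite{McDiarmid}]\label{lm:conc}
If $\psi:\mc{Q}\to\mb{R}$ is $1$-Lipschitz for the Hamming distance, then $\mu(\psi\ge\mb{E}\psi+t)\le e^{-2t^2/n}$ for $t\ge0$. Consequently, sets $X,X'$ at distance $d$ satisfy $\mu(X)\mu(X')\le e^{-d^2/n}$.
\end{Lemma}

The second statement follows by applying the first to the distance from $X$ and to its negative.

\begin{Lemma}[\cite{Sauer}]\label{lm:sauer}
A subset of $\{\pm1\}^m$ with more than $m+1$ points shows all four sign patterns on some pair of coordinates.
\end{Lemma}

\end{document}
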